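\documentclass[12pt]{article}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\pend}{\hfill $\square$ \smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}

\title{Convergence of the two-sided expectile iteration via a pointwise inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An expectile can be computed by repeatedly forming asymmetrically weighted means. Ha, Hamel and Kostner proved that this iteration converges for every integrable random variable and every starting point. Their theorem is obtained here by taking the expectation of one elementary inequality for indicator functions. The same few lines give a geometric error bound whose ratio depends only on the level of the expectile.
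\end{abstract}

\noindent{\bf Keywords.} expectile, fixed point iteration, weighted mean, rate of convergence

\section{Introduction}

Expectiles go back to the work of Newey and Powell \cite{NP} on asymmetric least squares, and they also serve as risk measures \cite{BKMR}. A common way to compute one is to weight the outcomes above a current guess by $\alpha$ and the others by $1-\alpha$, and to take the weighted mean as the next guess.

Daouia, Stupfler and Usseglio-Carleve \cite{DSU} treated this procedure as a Newton method and proved quadratic convergence for distributions with a continuous density. Reweighting algorithms for finite samples are discussed in \cite[Section 5]{TOH}. The convergence theorem for arbitrary integrable random variables is the main result of Ha, Hamel and Kostner \cite[Theorem 2.5, Corollary 2.6, Theorem 2.7]{HHK}, who call the procedure the two-sided fixed point iteration. Their proof determines the sign of an auxiliary function, bounds the iterates by a separate computation on each side of the expectile, and identifies the monotone limit by dominated convergence and uniqueness of the fixed point.

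This note contains:

-- a proof of the whole theorem, for all $\alpha \in (0,1)$, in which one pointwise inequality replaces all of these steps and also yields a geometric rate,

-- short deductions of superlinear convergence for every distribution and of the finite termination result of \cite{HHK} for the two-sided iteration.

The proof of the theorem uses only linearity and monotonicity of the expectation. Two ideas have precedents. Centering the weighted mean at the expectile is already done in the proof of \cite[Theorem 2.5]{HHK}. Moreover, error estimates of the form \eqref{EqError} below are classical for Dinkelbach's algorithm in fractional programming \cite{Din}, where they go back to Schaible \cite{Sch}. What is offered here is a direct derivation for expectiles which needs neither an optimization problem nor a concavity argument; see Remark \ref{RemNewton} for a comparison.

\section{Convergence to univariate $\alpha$-expectiles}

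\subsection{The two-sided fixed point iteration}

Let $X$ be a real random variable with $\E\abs{X} < \infty$, and let $0 < \alpha < 1$. The $\alpha$-expectile $e = e_\alpha(X)$ is the solution $x$ of
\begin{equation}
\label{EqFOC}
\alpha \E(X - x)_+ - (1-\alpha)\E(X - x)_- = 0.
\end{equation}
(A solution exists because the left hand side is Lipschitz in $x$ and differs from $\alpha x_- - (1-\alpha)x_+$ by at most $\E\abs{X}$. Uniqueness will not be used; it follows from Theorem \ref{ThmMain}, whose proof applies to any solution.)

For $x \in \R$, define the weight, its total mass and the weighted mean by
\[
W_x = \alpha \One_{X > x} + (1-\alpha)\One_{X \leq x}, \qquad
\gamma_\alpha(x) = \E W_x, \qquad
\psi_\alpha(x) = \frac{\E[W_x X]}{\gamma_\alpha(x)}.
\]
In this notation, the equation defining $e$ reads
\begin{equation}
\label{EqBalance}
\E[W_e(X - e)] = 0,
\end{equation}
i.e., $\psi_\alpha(e) = e$. The two-sided iteration is
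\begin{equation}
\label{EqIteration}
x_{i+1} = \psi_\alpha(x_i), \quad i = 0, 1, \ldots,
\end{equation}
with an arbitrary $x_0 \in \R$. Finally, set
\[
q = 1 - \frac{\min\{\alpha, 1-\alpha\}}{\max\{\alpha, 1-\alpha\}} \in [0, 1).
\]

\begin{theorem}
\label{ThmMain}
(a) If $\alpha \leq 1/2$, then $\psi_\alpha(x) \geq e$ for all $x \in \R$, and $\psi_\alpha(x) - e \leq q(x - e)$ for all $x \geq e$.

(b) If $\alpha > 1/2$, then $\psi_\alpha(x) \leq e$ for all $x \in \R$, and $e - \psi_\alpha(x) \leq q(e - x)$ for all $x \leq e$.

(c) For every $x_0 \in \R$, the iterates $x_1, x_2, \ldots$ converge to $e = e_\alpha(X)$. They are nonincreasing in case (a), nondecreasing in case (b), and
\[
\abs{x_{i+1} - e} \leq q^i \abs{x_1 - e}, \quad i = 1, 2, \ldots
\]
\end{theorem}

{\sc Proof.} Fix $x \in \R$. The random variable $D = \One_{X \leq x} - \One_{X \leq e}$ equals $1$ if $e < X \leq x$, equals $-1$ if $x < X \leq e$, and vanishes otherwise. Hence
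\begin{equation}
\label{EqPointwise}
0 \leq D\,(X - e) \leq D\,(x - e).
\end{equation}
Let $\alpha \leq 1/2$. Multiply \eqref{EqPointwise} by $1 - 2\alpha$ and take expectations. Since $(1-2\alpha)D = W_x - W_e$, equation \eqref{EqBalance} gives
\[
0 \leq \E[W_x(X - e)] \leq (\gamma_\alpha(x) - \gamma_\alpha(e))(x - e),
\]
and division by $\gamma_\alpha(x) > 0$ yields
\begin{equation}
\label{EqError}
0 \leq \psi_\alpha(x) - e \leq \left(1 - \frac{\gamma_\alpha(e)}{\gamma_\alpha(x)}\right)(x - e).
\end{equation}
The factor in front of $x - e$ is at most $q$, because all values of $\gamma_\alpha$ lie between $\alpha$ and $1-\alpha$. This proves (a). For $\alpha > 1/2$, the multiplication by $1-2\alpha$ reverses both inequalities in \eqref{EqError}, which proves (b). Part (c) follows by induction. \pend

In words, for $\alpha < 1/2$: moving the threshold from $e$ up to $x$ adds mass only in $(e, x]$, and the added mass is at most the fraction $q$ of the new total. The weighted mean therefore moves from $e$ at most the fraction $q$ of the way to $x$.

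This completes the proof of the convergence theorem of \cite{HHK}. The rest of the note consists of complements. The first shows that the constant $q$ in (a) cannot be lowered.

\begin{example}
Let $\alpha < 1/2$ and $\Prob(X = 1) = p = 1 - \Prob(X = 0)$ with $0 < p < 1$. Then
\[
e = \frac{\alpha p}{\alpha p + (1-\alpha)(1-p)}, \qquad \psi_\alpha(1) = p, \qquad
\frac{\psi_\alpha(1) - e}{1 - e} = pq,
\]
and the last ratio tends to $q$ as $p \to 1$.
\end{example}

For a fixed distribution, however, the convergence is eventually faster than geometric, even in the presence of atoms.

\begin{corollary}
With $c = \abs{1-2\alpha}/\min\{\alpha, 1-\alpha\}$, one has
\[
\abs{\psi_\alpha(x) - e} \leq c \; \Prob\big(0 < \abs{X - e} \leq \abs{x - e}\big) \abs{x - e}
\]
for all $x \in \R$. Thus, the iteration \eqref{EqIteration} always converges superlinearly. It converges at least quadratically if $X$ has a bounded density near $e$.
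\end{corollary}

{\sc Proof.} By \eqref{EqBalance}, $\gamma_\alpha(x)(\psi_\alpha(x) - e) = (1-2\alpha)\E[D\,(X - e)]$. The integrand lies between $0$ and $\abs{x - e}$, and it vanishes unless $0 < \abs{X - e} \leq \abs{x - e}$. This gives the estimate. The probability in it tends to $0$ as $x \to e$, and it is $O(\abs{x - e})$ if there is a bounded density near $e$. \pend

\begin{remark}
With $M = \max\{\alpha, 1-\alpha\}$, the one-sided map of \cite[Theorem 2.1]{HHK} can be written as
\[
\varphi_\alpha(x) = x + \frac{\gamma_\alpha(x)}{M}\,(\psi_\alpha(x) - x).
\]
By \eqref{EqError} or its reversed form, $\varphi_\alpha(x) - e$ lies between $(1 - \gamma_\alpha(x)/M)(x - e)$ and $(1 - \gamma_\alpha(e)/M)(x - e)$. Both factors belong to $[0, q]$, so $\abs{\varphi_\alpha(x) - e} \leq q\abs{x - e}$ for all $x \in \R$. Hence the convergence of the one-sided iteration, which \cite{HHK} obtains from Banach's theorem, also follows from \eqref{EqPointwise}.
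\end{remark}

\begin{remark}
\label{RemNewton}
General theory suggests two other routes to the theorem, say for $\alpha < 1/2$.

First, one can show that the left hand side of \eqref{EqFOC} is concave with supergradient $-\gamma_\alpha(x)$, use the monotonicity of Newton's method for concave functions (see, e.g., \cite[Lemma 3.1]{DKNV}), and then identify the limit.

Secondly, the dual representation of expectiles \cite{BKMR} expresses $e$ as the minimum of $\E[WX]/\E W$ over all random weights with $\alpha \leq W \leq 1-\alpha$. After checking that $W_x$ minimizes $\E[W(X - x)]$, one recognizes \eqref{EqIteration} as Dinkelbach's algorithm and can carry over the error analysis of \cite{Sch}.

The supergradient and optimality inequalities at $e$ and at $x$ which lie behind these theories are integrated forms of the two halves of \eqref{EqPointwise}. Starting from \eqref{EqPointwise} removes the need for the reformulations and for the general results.
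\end{remark}

\subsection{Finite termination for sample expectiles}

Let $X$ have the empirical distribution of observations $z_1 \leq \ldots \leq z_N$, so that $e$ is the sample expectile. The bound of $N$ steps from \cite[Section 2.2]{HHK} now follows by counting.

\begin{corollary}
If the sample has $m \leq N$ distinct values, then $x_m = e$ for every $\alpha \in (0,1)$ and every $x_0 \in \R$.
\end{corollary}

{\sc Proof.} If $m = 1$, then $\psi_\alpha$ is constant with value $e$. Let $m \geq 2$. All weights are positive, so $x_i \in (z_1, z_N)$ for $i \geq 1$. On this interval, $\psi_\alpha$ takes at most $m - 1$ values, since $\psi_\alpha(x)$ depends only on which observations exceed $x$. Hence $x_i = x_j$ for some $2 \leq i < j \leq m+1$. Theorem \ref{ThmMain} gives $\abs{x_j - e} \leq q^{j-i}\abs{x_i - e}$, which forces $x_i = e$. Since $i \leq m$ and $e$ is a fixed point, $x_m = e$. \pend

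A sample with $m = 4$ for which four steps are required is given in \cite[Example 2.16]{HHK}.

\section{Conclusion}

The weights belonging to a guess $x$ and to the expectile $e$ differ only on outcomes between $x$ and $e$. Written as \eqref{EqPointwise} and integrated, this observation shows on which side of the expectile the iterates lie and that their distance to it shrinks geometrically. No limit has to be identified, so the continuity properties of $\psi_\alpha$ play no role. The ratio $q$ is the contraction constant of the one-sided map in \cite{HHK}, although the two-sided map can be discontinuous and need not be a contraction.

\end{document}
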